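\documentclass[11pt]{article}

\usepackage{fullpage,amsmath,amssymb}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Prop}{Proposition}
\newtheorem{Claim}{Claim}
\newtheorem{Def}{Definition}
\newenvironment{proof}{\noindent {\textbf{Proof }}}{$\Box$ \medskip}

\newcommand\mbR{\mathbb{R}}
\newcommand\av{\mathbf{E}}
\newcommand\one{\mathbf{1}}
\newcommand\eps{\varepsilon}
\newcommand\val{\mathrm{val}}
\newcommand\cov{\mathrm{Cov}}
\newcommand\tr{\mathrm{Tr}}

\begin{document}
\title{Exact quantum sampling of two-player correlated equilibria\\ when only one payoff function is known}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A correlated equilibrium is normally played with the help of a trusted mediator. Kerenidis and Zhang \cite{KZ11} showed that two players can do without one, if they may exchange quantum messages before the game and reject the outcome after it. Their protocol secures the payoffs of the equilibrium up to a small loss, but in general it plays another distribution, which depends on both payoff functions.

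We show, in the same extended game, that the distribution itself can be sampled, and that only the payoff function of Player 1 has to be known. Let payoffs lie in $[0,1]$. For every distribution $p$, payoff function $u_1$ and $\eps>0$, we give a protocol that samples $p$ exactly and in which Player 1 gains at most $\eps$ by deviating. For every payoff function $u_2$ simultaneously, Player 2 gains at most $\eps+\max\{0,\cov_p(u_1,u_2)\}/\av_p[u_1]$. Honest play is therefore an $\eps$-Nash equilibrium whenever the payoffs are not positively correlated under $p$.

Among protocols that give the sample to both players, this tradeoff is optimal up to $\eps$, for every $p$, $u_1$ and $u_2$. Our protocol uses $\exp(O(1/\sqrt\eps))$ messages regardless of the size of the game, which is optimal in the worst case up to the constant in the exponent. No classical protocol with sequential calls to ideal weak coin flips achieves the same guarantee.

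The main tool is an explicit point game in which one coordinate is a vector.
\end{abstract}

\section{Introduction}

Game theory predicts the behavior of self-interested players through equilibria. In a Nash equilibrium the players randomize independently, and this can leave all of them poorly off. In Aumann's correlated equilibrium \cite{Aum74}, a mediator draws a joint strategy and tells each player her part of it, and no player can profit by ignoring the advice.

The Battle of the Sexes shows what is gained. Two friends want to spend the evening together, but disagree on where.
\begin{center}
\begin{tabular}{|r|c|c|}
\hline
 & Concert & Match \\ \hline
Concert & (4,2) & (0,0) \\ \hline
Match & (0,0) & (2,4) \\ \hline
\end{tabular}
\end{center}
The only Nash equilibrium that treats them equally pays $4/3$ to each, while a mediator who tosses a fair coin between the two places gives them $3$ each. There are many other correlated equilibria. We will return to one of them, which we call $p^\circ$: the friends meet at the concert with probability $4/9$, meet at the match with probability $4/9$, and each go to their own favorite with probability $1/9$.

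Can the players replace the mediator by a conversation? Dodis, Halevi and Rabin \cite{DHR00} showed that they can, under cryptographic assumptions, if they are computationally bounded. Kerenidis and Zhang \cite{KZ11} treated unbounded players. In their extended game, the players first exchange quantum messages to select a joint strategy, then play the game, and finally may reject the outcome, which gives both of them payoff 0. They proved that every correlated equilibrium $p$ is matched in payoff, up to an arbitrarily small loss, by an $\eps$-Nash equilibrium of this game. The selection is made one bit at a time, and disagreements are settled by Mochon's quantum weak coin flip \cite{Moc07}.

This does not sample $p$. Whenever both players prefer the same value of a bit they take it, so the distribution played depends on both payoff functions and can be far from $p$. That matters when $p$ was chosen for a reason other than payoffs, such as an agreed quota. It also matters when the preferences of one player are private, because the other then cannot tell which distribution she is agreeing to.

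In this paper we sample $p$ itself, with a protocol that never uses the payoff function of Player 2.

\begin{Thm}[informal]
Let $p$ be any distribution on the joint strategies of a two-player game with payoffs in $[0,1]$, and let $u_1$ be the payoff function of Player 1. For every $\eps>0$, the extended game has a strategy profile that uses $\exp(O(1/\sqrt\eps))$ messages, plays exactly $p$, and is an $\eps$-Nash equilibrium for every payoff function $u_2$ of Player 2 with $\cov_p(u_1,u_2)\le 0$.
\end{Thm}

The covariance condition holds, for example, if outcomes that are better for Player 1 are on average no better for Player 2. It holds at every Pareto optimal distribution, so we recover the payoff guarantee of \cite{KZ11} with no loss. The full statement, in Section \ref{sec:game}, also covers positive covariance. It gives a tradeoff between the gains of the two players that no protocol giving the sample to both can improve by more than $\eps$, even one designed for a single known $u_2$.

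The guarantee against Player 2 has a simple description. Up to $\eps$, all he can do is cause an abort, or move the distribution from $p$ towards the one proportional to $p(s)u_1(s)$, which favors his opponent. For a coin, this says that he can only concede.

At a high level, each player keeps a register whose value bounds what the other can still obtain. Player 2 keeps one number. Player 1 keeps a vector, with one entry for each extreme payoff function that Player 2 might have. We need a sequence of local moves that leads from one point to the desired distribution of values and never increases these bounds in expectation. We find a rational curve in the space of vectors along which every constraint on Player 1's moves has a partial fraction expansion with known signs. A smoothed Stieltjes inversion turns this expansion into a loop of two moves, and the protocol repeats the loop.

Let us compare this with earlier work. Mochon's theorem corresponds to two equally likely outcomes with payoffs $(1,0)$ and $(0,1)$. For this case, Aharonov, Chailloux, Ganz, Kerenidis and Magnin \cite{ACGKM16} bounded the number of messages by $(1/\eps)^{O(1/\eps)}$, Miller \cite{Mil20} proved that $\exp(\Omega(1/\sqrt\eps))$ are necessary, and Qiu and Gu \cite{QG26} recently matched his bound. We obtain the same order of exponent for all $p$ and $u_1$, and for all $u_2$ at once. Coins with a penalty for being caught are studied in \cite{AMMS25}. Kitaev's lower bound \cite{Kit03} is known to be tight for strong coin flipping and dice rolling \cite{CK09,AS10,HW11}. These results, like \cite{KZ11}, use classical protocols that call a weak coin flip. That approach cannot give our theorem. The equilibrium $p^\circ$ has covariance 0, and yet every such protocol for $p^\circ$ lets one player gain a constant (Proposition \ref{prop:box}).

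Several of our tools are borrowed. Point games, their translation into protocols, and the use of a small catalyst are due to Kitaev and Mochon \cite{Moc07,ACGKM16}. Qiu and Gu \cite{QG26} work in logarithmic coordinates and use a fourth-power Jackson kernel to obtain the exponent $1/\sqrt\eps$, and so do we. Our test functions are shorted operators \cite{AT75} of positive matrix pencils, a class studied by Bessmertny\u{\i} \cite{Bes02}. The new ingredients are the use of vector coordinates and the loop of Claim \ref{cl:loop}.

Some remarks on the scope of the result are needed. First, we keep the checking stage of \cite{KZ11}, and as there, both players learn the whole joint strategy. Without such a stage, even a trusted pure entangled state does not implement every correlated equilibrium \cite{Dec11}. Second, messages are never simultaneous. Third, the complexity stated in \cite{KZ11} is polynomial in $1/\eps$. By Miller's later bound this can hold only if a coin flip counts as one step, whereas we count every message. Fourth, \cite{KZ11} also asks that a cheater be unable to lower the honest player's payoff during the sampling. This is not needed for an equilibrium and we do not require it. Last, we leave open the case in which both payoff functions are private.

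\section{Preliminaries}

\subsection{Game Theory}

A two-player strategic game $G$ consists of finite strategy sets $S_1,S_2$ and payoff functions $u_1,u_2$ on $S=S_1\times S_2$. Except in the Battle of the Sexes example, payoffs lie in $[0,1]$.

\begin{Def}
A distribution $p$ on $S$ is a \emph{correlated equilibrium} if $\av_{s\leftarrow p}[u_i(f(s_i),s_{-i})]\le \av_{s\leftarrow p}[u_i(s)]$ for both players $i$ and all maps $f:S_i\to S_i$.
\end{Def}

\begin{Def}
A pair of strategies, in a strategic or extensive game, is an \emph{$\eps$-Nash equilibrium} if neither player can raise her expected payoff by more than $\eps$ by changing only her own strategy.
\end{Def}

For a distribution $p$ on $S$ we write $v_i=\av_p[u_i]$ and $\cov_p(u_1,u_2)=\av_p[u_1u_2]-v_1v_2$. For $\alpha\in[v_1,1]$ we put
\[
\beta_\alpha(u_2)=\max\Big\{\av_p[u_2],\ \frac{\av_p[u_1u_2]}{\alpha}\Big\},
\]
with the convention $0/0=0$. Thus $\beta_{v_1}(u_2)=v_2+\max\{0,\cov_p(u_1,u_2)\}/v_1$.

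\subsection{Cryptography}

In a protocol, the players start from a product state and send finitely many finite-dimensional quantum messages in turn. A dishonest player may apply any quantum operation to the registers he holds.

\begin{Def}
A \emph{Correlated Strategy Sampling} procedure for $p$ is a protocol in which each player either aborts or outputs an element of $S$. If both are honest, they never abort, their outputs are equal, and this output has distribution exactly $p$.

For $u:S\to[0,1]$, let $\val_i(u)$ be the supremum of $\sum_s q(s)u(s)$ over all strategies of Player $i$, where $q(s)$ is the probability that the other, honest, player outputs $s$. The procedure is \emph{$(\alpha,\eps)$-secure for $u_1$} if
\[
\val_1(u_1)\le\alpha+\eps\qquad\text{and}\qquad \val_2(u_2)\le\beta_\alpha(u_2)+\eps\quad\text{for all } u_2:S\to[0,1].
\]
\end{Def}

This adapts the primitive of the same name in \cite{KZ11}. A \emph{weak coin flip with bias $\eps$} is a procedure for a uniform bit in which $\val_1(u_1),\val_2(u_2)\le 1/2+\eps$, where $u_1$ and $u_2$ are the indicators of the two outcomes. The next two results are used only for the lower bounds.

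\begin{Prop}{\em\cite{Mil20}}\label{prop:miller}
A weak coin flip with bias $\eps$ has $\exp(\Omega(1/\sqrt\eps))$ messages.
\end{Prop}

\begin{Prop}{\em\cite{GW07}}\label{prop:gw}
Fix the message spaces of a protocol. A strategy of either player is represented by positive semidefinite operators $\{R_a\}$, one for each output, such that strategies $\{R_a\}$ and $\{R'_b\}$ of the two players produce the outputs $(a,b)$ with probability $\tr(R_aR'_b)$. If no opponent can make $\{R'_b\}$ output $b$ with probability greater than $\alpha$, then $R'_b\preceq\alpha R'$, where $R'$ represents a strategy of the same player with a single output.
\end{Prop}

\subsection{Point games}

We write $\one$ for an all-ones vector of any length.

\begin{Def}
A \emph{test function} on $\mbR^{d+1}_{\ge0}$ is a function
\[
g(a)=\inf\{\xi^TW(a)\xi\ :\ e^T\xi=1\},\qquad W(a)=\sum_{i=0}^d a_iW_i,
\]
where the $W_i$ are real positive semidefinite matrices of a common size, $e\ne0$ is a real vector, and $\xi$ ranges over real vectors. It is \emph{regular} if all $W_i$ are positive definite.
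\end{Def}

For regular $g$ and $a\neq 0$ we have $g(a)=1/(e^TW(a)^{-1}e)$. Replacing $W_i$ by $W_i+tI$ and letting $t\downarrow0$ shows that every test function is a decreasing limit of regular ones. We need three more facts.
\begin{itemize}
\item[(T1)] A test function is nonnegative, nondecreasing and homogeneous of degree one. In particular $g(a)\le\|a\|_\infty\, g(\one)$.
\item[(T2)] The map $a\mapsto a_0$ is a test function. If $g$ is one, so is $a\mapsto g(Ma)$ for any square matrix $M$ with nonnegative entries. So is $a\mapsto g(a)-a_0g_0$, where $g_0=g(1,0,\dots,0)$: replace $W_0$ by $W_0-g_0ee^T\succeq0$.
\item[(T3)] Let $a$ be a random vector with positive entries, with $\av[a_i]$ and $\av[1/a_i]$ finite, and let $\bar a_i=1/\av[1/a_i]$. Then $g(\bar a)\le\av[g(a)]\le g(\av[a])$.
\end{itemize}
The second inequality in (T3) holds because $g$ is an infimum of linear functions. For the first, take $g$ regular, let $\xi$ be the minimizer at $a$, and put $\bar\xi=\av[\xi]$. Then $e^T\bar\xi=1$, and $\bar a_i\,\bar\xi^TW_i\bar\xi\le\av[a_i\,\xi^TW_i\xi]$ by Cauchy--Schwarz. Now sum over $i$.

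\begin{Def}
A \emph{configuration} is a nonnegative measure $P$ on pairs $(x,y)\in\mbR^m_{\ge0}\times\mbR_{\ge0}$ with
\[
\|P\|:=\int\max\{1,x_1,\dots,x_m\}\,\max\{1,y\}\,dP<\infty .
\]
It is \emph{finite} if its support is finite. We write $P\to_1P'$, a \emph{move of Player 1}, if
\[
\int_{y\in H}g(1,x)\,dP\ \ge\ \int_{y\in H}g(1,x)\,dP'
\]
for all Borel sets $H$ and test functions $g$. We write $P\to_2P'$ if the same holds with $x$ and $y$ exchanged. A move is \emph{lossless} if it preserves total mass.
\end{Def}

A \emph{row} is a set with $y$ fixed, and a \emph{column} is a set with $x$ fixed. It suffices to check a move on regular test functions, by dominated convergence. Let $\delta_{x,y}$ be the unit mass at $(x,y)$. Moves have the following properties.
\begin{itemize}
\item[(M1)] Moves of the same player can be added and multiplied by positive constants. A player may leave mass in place, discard it, or lower her own coordinates. By (T2), a move stays a move if the $y$-axis is rescaled, or if a constant $\tau>0$ is added to all coordinates.
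\item[(M2)] Every finite $P$ is reached from $\|P\|\,\delta_{\one,1}$ in two moves. Indeed, with $t=\max\{1,x_1,\dots,x_m\}$, (T1) gives $t\max\{1,y\}\,\delta_{\one,1}\to_2 t\,\delta_{\one,y}\to_1\delta_{x,y}$.
\item[(M3)] If $N$ moves through finite configurations lead from $P$ to $P'$, then $N+2$ lossless such moves lead from $P$ to $P'+t\,\delta_{0,0}$, where $t$ is the mass lost. Indeed, the test function $a_0$ shows that no row gains mass in a move of Player 1. The test function $g(a)-a_0g_0$ shows that the mass lost in a row may be placed at $x=0$ in that row. Columns are treated in the same way. Carry this mass along, and lower it to the origin at the end.
\end{itemize}

\section{The extended game}\label{sec:game}

We use the extended game of \cite{KZ11}.

\begin{center}
\fbox{
\begin{minipage}{6.0in}
{\bf Extended Game $Q$}
\begin{enumerate}
\item \textbf{Communication Stage}: The players send quantum messages in turn, on a fixed schedule.
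\item \textbf{Game Stage}: They play $G$, and each sees the strategy of the other.
\item \textbf{Checking Stage}: In turn, each announces Accept or Reject. If both accept, they receive their payoffs in $G$. Otherwise both receive 0.
\end{enumerate}
\end{minipage}
}
\end{center}

In Section \ref{sec:css} we construct an $(\alpha,\eps)$-secure sampling procedure with $\exp(O(1/\sqrt\eps))$ messages (Theorem \ref{thm:css}). It yields the full form of the main theorem.

\setcounter{Thm}{0}
\begin{Thm}\label{thm:main}
Let $p$ be any distribution on $S$, for instance a correlated equilibrium. Let $u_1:S\to[0,1]$, $\alpha\in[v_1,1]$ and $0<\eps\le1$. There is an extended game $Q$ with $\exp(O(1/\sqrt\eps))$ messages, where the constant is absolute, and a strategy profile $\sigma$ with the following properties. The schedule and $\sigma$ do not depend on $u_2$.
\begin{enumerate}
\item Under $\sigma$, the joint strategy played has distribution exactly $p$, and both players accept.
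\item No deviation gives Player 1 an expected payoff above $\alpha+\eps$.
\item For every $u_2:S\to[0,1]$, no deviation gives Player 2 an expected payoff above $\beta_\alpha(u_2)+\eps$.
\end{enumerate}
In particular, for $\alpha=v_1$, the profile $\sigma$ is an $\eps$-Nash equilibrium for every $u_2$ with $\cov_p(u_1,u_2)\le0$.
\end{Thm}

\begin{proof}
In $\sigma$, Player $i$ follows the procedure of Theorem \ref{thm:css}. If her output is $s$, she plays $s_i$, and she accepts exactly when the other player has played $s_{-i}$. If she aborts, she plays an arbitrary strategy and rejects. The first property is immediate.

Suppose that Player $i$ deviates. If the honest player outputs $s$, then Player $i$ receives either $u_i(s)$ or 0. If the honest player aborts, Player $i$ receives 0. So the deviation earns at most $\val_i(u_i)$, which gives the other two properties. Finally, $\beta_{v_1}(u_2)=v_2$ when the covariance is not positive.
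\end{proof}

When both payoff functions are known, we obtain the payoff guarantee of \cite{KZ11} with no loss.

\begin{Cor}
For every correlated equilibrium $p$ of $G$ and $0<\eps\le1$, there is an extended game with $\exp(O(1/\sqrt\eps))$ messages and an $\eps$-Nash equilibrium in which each Player $i$ gets at least $\av_p[u_i]$.
\end{Cor}

\begin{proof}
Among the distributions that pay both players at least as much as $p$, let $p'$ maximize the total payoff. This is a linear program. No point in the support of $p'$ is strictly better for both players than another, since we could then shift mass to it. So for independent $s,s'\leftarrow p'$,
\[
2\,\cov_{p'}(u_1,u_2)=\av\big[(u_1(s)-u_1(s'))(u_2(s)-u_2(s'))\big]\le0 .
\]
Apply Theorem \ref{thm:main} to $p'$.
\end{proof}

Because the bound holds for all $u_2$, it also limits a Player 2 whose motives are arbitrary.

\begin{Cor}
Let $\alpha=v_1>0$ and $p^*(s)=p(s)u_1(s)/v_1$. Fix any strategy of Player 2, and let $q(s)$ be the probability that honest Player 1 outputs $s$ in the Communication Stage. Then for some $\lambda\in[0,1]$,
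\[
\sum_s\max\big\{0,\ q(s)-(1-\lambda)p(s)-\lambda p^*(s)\big\}\le\eps .
\]
\end{Cor}

\begin{proof}
Security gives $\max_{u}\min_\lambda\sum_s\big(q(s)-(1-\lambda)p(s)-\lambda p^*(s)\big)u(s)\le\eps$, where $u$ ranges over $[0,1]^S$. Exchange the maximum and the minimum by the minimax theorem.
\end{proof}

\section{The Correlated Strategy Sampling procedure}\label{sec:css}

\begin{Thm}\label{thm:css}
For every $p$, $u_1:S\to[0,1]$, $\alpha\in[v_1,1]$ and $0<\eps\le1$, there is a Correlated Strategy Sampling procedure for $p$ that is $(\alpha,\eps)$-secure for $u_1$ and has $\exp(O(1/\sqrt\eps))$ messages.
\end{Thm}

We first divide $p$ into $D=\lceil32/\eps^2\rceil$ equally likely \emph{tickets}. Lay out the support of $p$ as consecutive intervals of lengths $p(s)$, in increasing order of $u_1$, and cut $[0,1)$ into $D$ equal pieces. Let $p_k$ be the distribution of $s$ within piece $k$, so that $p=\frac1D\sum_kp_k$. Let $t_k$ be the largest value of $u_1$ on the support of $p_k$, rounded up to a multiple of $1/D$. The ranges of $u_1$ on the pieces have total length at most 1. Hence, for uniform $k$ and $s\leftarrow p_k$,
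\begin{equation}\label{eq:ticket}
t_k\ge u_1(s)\qquad\text{and}\qquad \av[t_k-u_1(s)]\le2/D .
\end{equation}
Choose a multiple $\alpha'$ of $1/D$ in $[\alpha+\eps/4,\alpha+\eps/2]$, and put $y_k=t_k/\alpha'$. Then $\av[y_k]\le(v_1+2/D)/\alpha'\le1$ and $y_k\le4/\eps\le D$.

Next we list the extreme objectives of Player 2. Let $w^1,\dots,w^m$ be the vertices of the polytope
\[
\Pi=\big\{w\in\mbR^D_{\ge0}\ :\ \av[w_k]\le1,\ \ \av[w_ky_k]\le1\big\},
\]
and give ticket $k$ the label $x^k=(w^1_k,\dots,w^m_k)\in[0,D]^m$. The labels are distinct, because $\Pi$ contains a positive multiple of every unit vector. Our target configuration is $\mu=\frac1D\sum_k\delta_{x^k,y_k}$.

The protocol rests on two claims, proved in the subsections below. The first turns moves into quantum operations. On a space with an orthonormal basis indexed by vectors $x$, let $X_i$ be the diagonal matrix with entries $x_i$, and let $X_0=I$.

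\begin{Claim}\label{cl:matrix}
Let $\pi\neq0$ and $\pi'$ be finitely supported nonnegative measures on $\mbR^d_{\ge0}$, with $\int g(1,x)\,d\pi\ge\int g(1,x)\,d\pi'$ for all test functions $g$. Then there is a real matrix $K$, with columns indexed by the support of $\pi$ and rows by that of $\pi'$, such that $K\sqrt\pi=\sqrt{\pi'}$ and $K^TX_iK\preceq X_i$ for $i=0,\dots,d$.
\end{Claim}

The second claim supplies the moves. Its bound depends neither on $m$ nor on the number of points.

\begin{Claim}\label{cl:game}
Let $B\ge1$ and $0<\eps'\le1$. Let $\mu$ be a finite configuration of mass 1, with all coordinates at most $B$, such that
\[
\av_\mu[x_i]\le1,\qquad\av_\mu[y]\le1,\qquad\av_\mu[x_iy]\le1\qquad(i=1,\dots,m).
\]
Then $B^{O(1)}\exp(O(1/\sqrt{\eps'}))$ lossless moves through finite configurations lead to $\mu$ from a single point whose coordinates are at most $1+\eps'$.
\end{Claim}

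Apply Claim \ref{cl:game} with $B=D$ and $\eps'=\eps/4$, and call the configurations $P_0,\dots,P_T=\mu$. Then $T=\exp(O(1/\sqrt\eps))$. Player 1 has a register holding $x$, Player 2 has one holding $y$, and a message register holds a pair. Put
\[
|P_j\rangle=\sum_{x,y}\sqrt{P_j(x,y)}\;|x\rangle\,|x,y\rangle\,|y\rangle .
\]
If move $j$ belongs to Player 1, Claim \ref{cl:matrix} gives a matrix $K^y$ for each nonempty row $y$. We define an operator on her register and the message by
\[
C_j=\sum_y\sum_{x,x'}K^y_{x'x}\;|x'\rangle\langle x|\otimes|x',y\rangle\langle x,y| .
\]
It sends $|P_{j-1}\rangle$ to $|P_j\rangle$. It acts as $\bigoplus_yK^y$ on the basis vectors $|x\rangle|x,y\rangle$ with $P_{j-1}(x,y)>0$, and it vanishes on all other basis vectors. Therefore
\begin{equation}\label{eq:pot}
C_j^\dagger(X_i\otimes I)\,C_j\preceq X_i\otimes I\qquad(i=0,\dots,m).
\end{equation}
In particular $C_j$ is a contraction. For a move of Player 2, $C_j$ is defined symmetrically.

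\begin{center}
\fbox{
\begin{minipage}{6.0in}
{\bf $(\alpha,\eps)$-secure Correlated Strategy Sampling Protocol}\\

{\bf Input}: The distribution $p$ and the payoff function $u_1$.
\begin{enumerate}
\item The players prepare the product state $|P_0\rangle$.
\item \textbf{for} $j=1$ to $T$
\begin{enumerate}
\item The message register is sent to the owner of move $j$, unless she already has it.
\item She performs the measurement with operators $C_j$ and $(I-C_j^\dagger C_j)^{1/2}$, and aborts on the second outcome.
\end{enumerate}
\item Player 1 measures her register. If the result is $x^k$, she draws $s\leftarrow p_k$, sends it and outputs it. On any other result she aborts.
\item Player 2 measures his register and obtains $y$. He outputs $s$ if $u_1(s)\le\alpha'y$, and aborts otherwise.
\end{enumerate}
\end{minipage}
}
\end{center}

\paragraph{Analysis}
Suppose that both players are honest. The moves are lossless, so all $|P_j\rangle$ are unit vectors and nobody aborts in step 2. The final measurements give $x^k$ and $y_k$ for a uniform ticket $k$. So $s$ has distribution $p$, and Player 2 outputs it by (\ref{eq:ticket}).

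Now let Player 1 be honest, and let $\varrho$ be the unnormalized state of her register on the event that she has not aborted. The quantity $\tr(X_i\varrho)$ starts at no more than $1+\eps'$. The operations of Player 2 do not change it. By (\ref{eq:pot}), her own operations do not increase it, whatever message she receives. So the probabilities $q_k$ of her obtaining ticket $k$ satisfy $\sum_kq_kw^i_k\le1+\eps'$ for every vertex $w^i$ of $\Pi$. By convexity and scaling,
\[
\sum_kq_kw_k\le(1+\eps')\max\{\av[w_k],\av[w_ky_k]\}\qquad\text{for all }w\in\mbR^D_{\ge0}.
\]
Given $u_2$, take $w_k=\av_{p_k}[u_2]\le1$. The maximum is then at most 1. Moreover $\av[w_k]=v_2$, and by (\ref{eq:ticket}),
\[
\av[w_ky_k]\le\frac{\av_p[u_1u_2]+2/D}{\alpha'}\le\beta_\alpha(u_2)+\frac\eps4 .
\]
Hence $\val_2(u_2)\le\beta_\alpha(u_2)+\eps/2$.

If Player 2 is honest, the same argument bounds the expectation of his measured $y$ by $1+\eps'$, where an earlier abort counts as 0. His test in step 4 gives $\val_1(u_1)\le\alpha'(1+\eps/4)\le\alpha+\eps$. This proves Theorem \ref{thm:css}, given the two claims.

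\medskip We add a remark on the dependence on the game. The quantum part of the protocol is determined by $\eps$ and the numbers $t_1,\dots,t_D,\alpha'$. For fixed $\eps$ it is therefore one of finitely many protocols, whatever the size of $S$. The players find the right one in polynomial time, by sorting the support of $p$.

\subsection{Proof of Claim \ref{cl:matrix}}

Consider the tuples $(Z_0,\dots,Z_d)$ of real symmetric matrices for which some $K$ satisfies $K\sqrt\pi=\sqrt{\pi'}$ and $K^TX_iK\preceq Z_i$ for all $i$. They form a nonempty convex set. It is closed, because $K^TK\preceq Z_0$ keeps $K$ bounded.

Suppose that $(X_0,\dots,X_d)$ lies outside this set. Strict separation gives symmetric matrices $W_i$ with
\[
\sum_i\tr(W_iX_i)\ <\ \inf_{K\sqrt\pi=\sqrt{\pi'}}\ \sum_i\tr(W_iK^TX_iK).
\]
They are positive semidefinite, since the set is closed under increasing the $Z_i$. Let $g$ be the test function with these matrices and with $e=\sqrt\pi$.

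Row $x'$ of $K$ is a vector $\xi^T$ constrained only by $e^T\xi=\sqrt{\pi'(x')}$, and it contributes $\xi^TW(1,x')\xi$ to the right side. So the right side equals $\sum_{x'}\pi'(x')g(1,x')$. The left side equals $\sum_xW(1,x)_{xx}$. Taking for $\xi$ the $x$-th basis vector divided by $\sqrt{\pi(x)}$ gives $W(1,x)_{xx}\ge\pi(x)g(1,x)$. This contradicts the hypothesis. \hfill$\Box$

\subsection{Proof of Claim \ref{cl:game}}

For a vector $a=(a_0,a')\in\mbR^{m+1}_{>0}$ we write $[a;y]=a_0\,\delta_{a'/a_0,\,y}$. The integral of $g(1,x)$ against $[a;y]$ is $g(a)$, and $\|[a;y]\|=\|a\|_\infty\max\{1,y\}$. We use the following loop, which is constructed in the next subsection.

\begin{Claim}\label{cl:loop}
For every integer $J\ge1$ there is a positive $\theta=O(J^{-2})$ with the following property. Let $a_k\in\mbR^{m+1}_{>0}$ be finitely many vectors, and let $z_k\ne1$ be distinct positive numbers, such that
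\begin{equation}\label{eq:bal}
\sum_ka_k=\sum_kz_ka_k=\one .
\end{equation}
Put $A=\delta_{\one,1+\theta}$ and $R=\sum_k[a_k;z_k/(1+\theta)]$. Then there are configurations $P,P'$, whose $x$-coordinates lie in a compact subset of $\mbR^m_{>0}$, with
\[
P\to_1P',\qquad A+P'\to_2R+P,\qquad \|P\|\le e^{O(J)}\Big(1+\sum_k\|a_k\|_\infty(z_k-1)\ln z_k\Big).
\]
\end{Claim}

Set
\[
\tau=\frac{\eps'}2,\qquad \rho=\frac{\tau^2}{B(B+1)},\qquad \eta=\frac{\rho^2}6,
\]
and choose $J=O(1/\sqrt{\eps'})$ so that $(1+\theta)^2\le1+\tau$.

\paragraph{Balancing}
Write $\mu=\sum_k\mu_k\delta_{x^k,y_k}$ with $\mu_k>0$, and put $a_k=(1-4\eta)\mu_k\,(1,x^k+\eta\one)$. Pick $z_k\in[y_k+\eta/2,y_k+\eta]$, distinct from each other and from $\eta$, $1$ and $1/\eta$. By the hypothesis on $\mu$, all entries of $\sum_ka_k$ and $\sum_kz_ka_k$ are at most $(1-4\eta)(1+\eta)^2\le1-2\eta$. So $b=\one-\sum_ka_k$ and $b'=\one-\sum_kz_ka_k$ have entries in $[2\eta,1]$. We add two more terms,
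\[
z_-=\eta,\quad a_-=\frac{b/\eta-b'}{1/\eta-\eta},\qquad\qquad z_+=1/\eta,\quad a_+=\frac{b'-\eta b}{1/\eta-\eta}.
\]
These vectors are positive, $a_-+a_+=b$, and $z_-a_-+z_+a_+=b'$. The enlarged family therefore satisfies (\ref{eq:bal}), and we apply Claim \ref{cl:loop} to it. All $z_k$ lie in $[\eta/2,1/\eta]$ and $\sum_k\|a_k\|_\infty\le B+3$, so $\|P\|\le e^{O(J)}\eta^{-O(1)}$.

\paragraph{Rounding}
Let $\gamma>0$ be so small that all entries of $x$ in the supports of $P$ and $P'$ lie in $[\gamma,1/\gamma]$. Choose a finite set of numbers that contains 0 and all coordinates occurring in $A$ and $R$, and such that rounding down to this set loses at most a factor $1+\gamma$ on $[\gamma,1/\gamma]$. A tilde denotes rounding down in every coordinate. For test functions $g$ and $h$, (T1) gives
\begin{align*}
g(1,\tilde x)&\le g(1,x)\le(1+\gamma)\,g(1,\tilde x),\\
h(1,\tilde y)&\le h(1,y)\le(1+\gamma)\,h(1,\tilde y)+\chi(y)\max\{1,y\}\,h(1,1)
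\end{align*}
on these supports, where $\chi$ is the indicator of $y\notin[\gamma,1/\gamma]$. Let $F_0$ be the image of the measure $\chi(y)\max\{1,y\}P'$ under $(x,y)\mapsto(\tilde x,1)$. In the two moves of Claim \ref{cl:loop}, take for $H$ the set of values that round to a given one. We obtain moves between finite configurations,
\[
(1+\gamma)\tilde P\to_1\tilde P',\qquad A+(1+\gamma)\tilde P'+F_0\to_2R+\tilde P .
\]
With $F=F_0+(2\gamma+\gamma^2)\tilde P$, they combine into
\begin{equation}\label{eq:loop}
A+F+\tilde P\ \to_1\ A+F_0+(1+\gamma)\tilde P'\ \to_2\ R+\tilde P .
\end{equation}
We have $\|\tilde P\|\le\|P\|$, and $\|F_0\|\to0$ as $\gamma\to0$ because $\|P'\|<\infty$. Fix $\gamma$ with $\|F\|\le\eta$.

\paragraph{Repeating the loop}
Let $N=\lceil\|P\|/\eta\rceil$. By (M1) and (M2), a constant number of moves lead from $(1+2\eta)A$ to $A+F+\tilde P/N$. Now apply (\ref{eq:loop}), multiplied by $1/N$, a total of $N$ times. The catalyst $\tilde P/N$ is restored each time, and we arrive at $R+\tilde P/N$.

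Rescale the $y$-axis of the whole sequence by $1+\theta$. At the end, discard the catalyst and the two added terms, and lower the remaining points to $(x^k,y_k)$. This leaves $(1-4\eta)\mu$. Divide all masses by $1+2\eta$, and note that $(1-4\eta)/(1+2\eta)\ge1-6\eta=1-\rho^2$. After discarding the excess, (M3) gives $2N+O(1)$ lossless moves from
\[
\delta_{\one,(1+\theta)^2}\qquad\text{to}\qquad(1-\rho^2)\mu+\rho^2\delta_{0,0}.
\]

\paragraph{Reaching $\mu$ exactly}
Add $\tau$ to all coordinates in this sequence. The starting point now has coordinates at most $1+\eps'$. The last configuration is the average, with weights $\mu_k$, of
\[
(1-\rho^2)\,\delta_{x^k+\tau\one,\,y_k+\tau}+\rho^2\,\delta_{\tau\one,\,\tau}.
\]
We treat all $k$ in parallel. From the first point, Player 1 lowers mass $\rho(1-\rho)$ to $x=\tau\one$, and Player 2 lowers the same mass to $y=\tau$. The result is the product measure
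\[
\big((1-\rho)\delta_{x^k+\tau\one}+\rho\,\delta_{\tau\one}\big)\otimes\big((1-\rho)\delta_{y_k+\tau}+\rho\,\delta_\tau\big).
\]
For $0\le t\le B$, our choice of $\rho$ gives $t\big(\frac{1-\rho}{t+\tau}+\frac\rho\tau\big)\le1$. So the harmonic means of the two factors are at least $x^k$ and $y_k$, entry by entry. By (T3), Player 1 can move all the mass in both rows to $x^k$, and Player 2 can then move it to $(x^k,y_k)$.

These four moves are lossless and end at $\mu$. The total number of moves is $2N+O(1)\le e^{O(J)}\eta^{-O(1)}\le B^{O(1)}\exp(O(1/\sqrt{\eps'}))$. \hfill$\Box$

\subsection{Proof of Claim \ref{cl:loop}}

Recall that a real rational function mapping the open upper half-plane into itself has the form
\begin{equation}\label{eq:pick}
c_0+c_1\zeta+\sum_j\frac{\nu_j}{\lambda_j-\zeta},\qquad c_0,\lambda_j\in\mbR,\quad c_1\ge0,\quad\nu_j>0
\end{equation}
(see \cite{Don74}). Let $M(\zeta)$ be a symmetric matrix of real rational functions whose imaginary part is positive definite for $\mathrm{Im}\,\zeta>0$, and let $e\neq0$ be real. There $M$ is invertible, and with $\xi=M^{-1}e$, the number $e^TM^{-1}e=\xi^\dagger M^\dagger\xi$ has negative imaginary part. So $1/(e^TM(\zeta)^{-1}e)$ has the form (\ref{eq:pick}).

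\paragraph{The curve}
For $r>0$ define the positive vector
\[
c(r)=\sum_k\frac{(z_k-1)^2}{(z_k+r)(1+r)^2}\;a_k .
\]
We show that for every regular test function $g$ there are finitely many numbers $b_j,\lambda_j>0$ with
\begin{equation}\label{eq:pf}
g(c(r))=\sum_k\frac{g(a_k)}{z_k+r}-\frac{g(\one)}{1+r}+\sum_j\frac{b_j}{\lambda_j+r}\qquad\text{for all }r>0 .
\end{equation}
Let $W$ and $e$ define $g$, and put
\[
M(\zeta)=\sum_k\frac{(z_k-1)^2}{z_k-\zeta}\,W(a_k),\qquad\phi(\zeta)=\frac1{e^TM(\zeta)^{-1}e}.
\]
Then $\phi$ has the form (\ref{eq:pick}), and we can read off the following.
\begin{itemize}
\item As $\zeta\to\infty$, the matrix $-\zeta M(\zeta)$ has a positive definite limit, so $\phi(\zeta)\to0$.
\item For $\zeta\le0$, the matrix $M(\zeta)$ is positive definite. So all poles of $\phi$ are positive.
\item As $\zeta\to z_k$, we have $(z_k-\zeta)M(\zeta)\to(z_k-1)^2W(a_k)$. So $(z_k-\zeta)\phi(\zeta)\to(z_k-1)^2g(a_k)$.
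\item By (\ref{eq:bal}), $M(1)=0$ and $M'(1)=W(\one)$. So $\phi(\zeta)/(\zeta-1)\to g(\one)$ as $\zeta\to1$.
\end{itemize}
Hence $\phi(\zeta)/(1-\zeta)^2$ vanishes at infinity and has only simple poles. Its partial fractions are $g(a_k)/(z_k-\zeta)$ for each $k$, the term $-g(\one)/(1-\zeta)$, and a positive multiple of $1/(\lambda_j-\zeta)$ for each other pole $\lambda_j$ of $\phi$. Its value at $\zeta=-r$ is $g(c(r))$, because $M(-r)/(1+r)^2=W(c(r))$. This proves (\ref{eq:pf}).

\paragraph{The kernel}
Consider the even entire function
\[
\kappa(z)=\frac1Z\,e^{-z^2}\Big(\frac{\sin Jz}{Jz}\Big)^4,
\]
where $Z$ makes $\kappa$ a probability density on $\mbR$. The interval $[-1/J,1/J]$ shows that $Z=\Omega(1/J)$. Define $\theta$ by $1+\theta=\int\kappa(v)e^{v}dv=\int\kappa(v)e^{-v}dv$. Since $e^{-v^2}(\cosh v-1)\le v^2$,
\[
0<\theta\le\frac1{ZJ^4}\int\frac{\sin^4Jv}{v^2}\,dv=O(J^{-2}).
\]
On the strip $|\mathrm{Im}\,z|\le\pi$ we have $|\sin Jz/(Jz)|\le e^{\pi J}$, and so $|\kappa(z)|\le e^{O(J)}e^{-(\mathrm{Re}\,z)^2}$. For real $u$ put
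\[
\omega(u)=\frac{\kappa(u-i\pi)-\kappa(u+i\pi)}{2\pi i}.
\]
This function is real and odd, and $\int e^{|u|}|\omega(u)|\,du\le e^{O(J)}$. For $\lambda>0$ and real $v$,
\begin{equation}\label{eq:inv}
\int\omega(u-v)\,\frac{e^u}{e^u+\lambda}\,du=\kappa(v-\ln\lambda),\qquad\int\omega(u)\,du=\int\omega(u)\,e^u\,du=0 .
\end{equation}
For the first identity, integrate $\kappa(z-v)\,e^z/(e^z-\lambda)$ around the strip. The only pole is at $z=\ln\lambda$, with residue $\kappa(\ln\lambda-v)$. For the other two, integrate the entire functions $\kappa(z)$ and $\kappa(z)e^z$.

\paragraph{The configurations}
Let $\omega^+$ and $\omega^-$ be the positive and negative parts of $\omega$. Define
\begin{align*}
U&=\int\kappa(v)\,[\one;e^v]\,dv,\\
V&=\sum_k\int\kappa(v-\ln z_k)\,[a_k;e^v]\,dv,\\
L^\pm&=\iint\omega^\pm(u-v)\,e^u\,[c(e^u);e^v]\,du\,dv,
\end{align*}
and put $P=U+L^+$ and $P'=V+L^-$.

The vectors $\one$ and $c(r)$ are positive combinations of the $a_k$. So every $x$-coordinate lies in the convex hull of finitely many points of $\mbR^m_{>0}$. Clearly $\|U\|\le2+\theta$ and $\|V\|<\infty$. Using $\max\{1,e^v\}\le(1+e^u)e^{|u-v|}$ and $\int_0^\infty\frac{dr}{(z+r)(1+r)}=\frac{\ln z}{z-1}$, we get
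\[
\|L^\pm\|\le e^{O(J)}\int_0^\infty(1+r)\,\|c(r)\|_\infty\,dr\le e^{O(J)}\sum_k\|a_k\|_\infty(z_k-1)\ln z_k .
\]
This gives the bound on $\|P\|$, and it shows that all integrals below converge absolutely.

\paragraph{The move of Player 1}
Fix a regular test function $g$ and a row $y=e^v$. Put $r=e^u$ in (\ref{eq:pf}), multiply by $\omega(u-v)e^u$, and integrate over $u$. By (\ref{eq:inv}), the last sum in (\ref{eq:pf}) contributes $\sum_jb_j\kappa(v-\ln\lambda_j)\ge0$. Therefore
\[
\kappa(v)\,g(\one)+\int\omega(u-v)\,e^u\,g(c(e^u))\,du\ \ge\ \sum_k\kappa(v-\ln z_k)\,g(a_k).
\]
Integrating over any Borel set of rows gives $U+L^+\to_1V+L^-$, that is, $P\to_1P'$.

\paragraph{The move of Player 2}
Let $h$ be a regular test function of two variables. Taking $M(\zeta)=W_0+\zeta W_1$ shows that $h(1,\cdot)$ has the form (\ref{eq:pick}), with negative poles only. We can thus write
\[
h(1,y)=d_0+d_1y+\sum_j b'_j\,\frac{y}{y+\lambda'_j},\qquad b'_j,\lambda'_j>0 .
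\]
Since $\omega$ is odd, (\ref{eq:inv}) gives, for every $u$,
\[
\int\omega(u-v)\,h(1,e^v)\,dv=-\sum_jb'_j\,\kappa(u-\ln\lambda'_j)\le0 .
\]
The column and the mass of $[c(e^u);e^v]$ depend only on $u$. Hence $L^-\to_2L^+$.

Finally, let $v$ have density $\kappa$. The mean of $e^v$ is $1+\theta$, so $A\to_2U$ by (T3). The harmonic mean of $z_ke^v$ is $z_k/(1+\theta)$, so $V\to_2R$, again by (T3). The sum of these three moves is $A+P'\to_2R+P$. \hfill$\Box$

\section{Optimality of the procedure}

The first part of the next proposition is Kitaev's bound \cite{Kit03} with general payoffs, proved as in \cite{GW07}.

\begin{Prop}
If a Correlated Strategy Sampling procedure for $p$ has $\val_1(u_1)\le\alpha\le1$, then $\val_2(u_2)\ge\beta_\alpha(u_2)$ for every $u_2:S\to[0,1]$. Moreover, there are $p$ and $u_1$ for which every $(v_1,\eps)$-secure procedure has $\exp(\Omega(1/\sqrt\eps))$ messages.
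\end{Prop}

\begin{proof}
Honest play gives $\alpha\ge v_1$ and $\val_2(u_2)\ge v_2$. This settles the case $\alpha=0$, so let $\alpha>0$. Let $\{R_s\}$ represent honest Player 1. Consider the strategy in which Player 2 plays honestly and, on obtaining $s$, outputs 1 with probability $u_1(s)$. In all other cases he outputs 0. Let $R'_1$ be its operator for output 1. Then $\tr(R_sR'_1)=p(s)u_1(s)$, and no opponent forces output 1 with probability above $\alpha$.

By Proposition \ref{prop:gw}, Player 2 has a strategy $R'$ with $R'_1\preceq\alpha R'$. It makes honest Player 1 output each $s$ with probability $\tr(R_sR')\ge p(s)u_1(s)/\alpha$. Hence $\val_2(u_2)\ge\av_p[u_1u_2]/\alpha$.

For the second part, let $p$ be uniform on two outcomes, and let $u_1$ be the indicator of one of them. Since $\beta_{1/2}(1-u_1)=1/2$, a $(1/2,\eps)$-secure procedure is a weak coin flip with bias $\eps$. Apply Proposition \ref{prop:miller}.
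\end{proof}

Together with Theorem \ref{thm:css}, this shows that $p$ has sampling procedures in which both gains $\val_i(u_i)-v_i$ are arbitrarily small if and only if $\cov_p(u_1,u_2)\le0$.

We end by showing that weak coin flips alone do not suffice. An \emph{ideal weak coin} publicly declares Player 1 the winner with a prescribed probability, and Player 2 otherwise. A dishonest player's only option is to concede beforehand. We use the unnormalized Battle of the Sexes, where $p^\circ$ has $v_1=v_2=8/3$ and $\av[u_1u_2]=64/9=v_1v_2$.

\begin{Prop}\label{prop:box}
Consider a sampling procedure for $p^\circ$ that consists of finitely many classical messages and ideal weak coins, one after another. Then $\val_i(u_i)\ge8/3+1/9$ for at least one player $i$.
\end{Prop}

\begin{proof}
On $[0,4]^2$ let $f(x,y)=xy-\max\{0,x-2\}\max\{0,y-2\}$. It is nondecreasing and concave in each variable. It is also concave on every line of negative slope. Indeed, $xy$ is concave on such a line. If the line meets $\{x>2,y>2\}$, then $f=\min\{xy,2x+2y-4\}$ on it, and otherwise $f=xy$ on it.

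Given a transcript, the private coins of the honest players are independent. Their common output is therefore a function of the full transcript. Consider the tree of transcripts that have positive probability in honest play. Label each node by $(x,y)$, where $x$ is the most that a dishonest Player 1 can get from there while staying in the tree, and $y$ is the same for Player 2. We check that $f$ at a node is at least its honest average over the children.

If Player 1 speaks, then $x$ is the maximum over the children and $y$ is the average. The inequality follows from monotonicity in $x$ and concavity in $y$. The case of Player 2 is symmetric. At a coin, let $(x_i,y_i)$ be the label of the child in which Player $i$ wins. The label of the node is the average, with the honest probabilities, of $(\max\{x_1,x_2\},y_1)$ and $(x_2,\max\{y_1,y_2\})$. These points dominate the two labels, and they lie on a line that is horizontal, vertical or of negative slope. The inequality follows again.

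So $f$ at the root is at least $\frac49f(4,2)+\frac49f(2,4)+\frac19f(0,0)=64/9$. For $t\ge0$ we have $f(8/3+t,8/3+t)=60/9+4t$. Hence one coordinate of the root is at least $8/3+1/9$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AS10} N. Aharon and J. Silman. Quantum dice rolling: a multi-outcome generalization of quantum coin flipping. \emph{New Journal of Physics}, 12:033027, 2010.

\bibitem{ACGKM16} D. Aharonov, A. Chailloux, M. Ganz, I. Kerenidis, and L. Magnin. A simpler proof of the existence of quantum weak coin flipping with arbitrarily small bias. \emph{SIAM Journal on Computing}, 45, 2016. arXiv:1402.7166.

\bibitem{AT75} W. N. Anderson and G. E. Trapp. Shorted operators II. \emph{SIAM Journal on Applied Mathematics}, 28:60--71, 1975.

\bibitem{AMMS25} A. S. Arora, C. A. Miller, M. E. S. Morales, and J. Sikora. Cheat-penalised quantum weak coin-flipping. arXiv:2510.03218, 2025.

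\bibitem{Aum74} R. J. Aumann. Subjectivity and correlation in randomized strategies. \emph{Journal of Mathematical Economics}, 1:67--96, 1974.

\bibitem{Bes02} M. F. Bessmertny\u{\i}. On realizations of rational matrix functions of several complex variables. In \emph{Operator Theory: Advances and Applications}, volume 134. Birkh\"auser, 2002.

\bibitem{CK09} A. Chailloux and I. Kerenidis. Optimal quantum strong coin flipping. In \emph{FOCS}, pages 527--533, 2009.

\bibitem{Dec11} A. Deckelbaum. Quantum correlated equilibria in classical complete information games. arXiv:1101.3380, 2011.

\bibitem{DHR00} Y. Dodis, S. Halevi, and T. Rabin. A cryptographic solution to a game theoretic problem. In \emph{CRYPTO}, pages 112--130, 2000.

\bibitem{Don74} W. F. Donoghue. \emph{Monotone Matrix Functions and Analytic Continuation}. Springer, 1974.

\bibitem{GW07} G. Gutoski and J. Watrous. Toward a general theory of quantum games. In \emph{STOC}, 2007. arXiv:quant-ph/0611234.

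\bibitem{HW11} E. H\"anggi and J. Wullschleger. Tight bounds for classical and quantum coin flipping. In \emph{TCC}, 2011. arXiv:1009.4741.

\bibitem{KZ11} I. Kerenidis and S. Zhang. A quantum protocol for sampling correlated equilibria unconditionally and without a mediator. arXiv:1104.1770, 2011.

\bibitem{Kit03} A. Kitaev. Quantum coin-flipping. Talk at the 6th Workshop on Quantum Information Processing (QIP 2003).

\bibitem{Mil20} C. A. Miller. The impossibility of efficient quantum weak coin flipping. In \emph{STOC}, pages 916--929, 2020. arXiv:1909.10103.

\bibitem{Moc07} C. Mochon. Quantum weak coin flipping with arbitrarily small bias. arXiv:0711.4114, 2007.

\bibitem{QG26} X. Qiu and J. Gu. Optimal round complexity of quantum weak coin flipping with logarithmic space. arXiv:2612.13231, 2026.

\end{thebibliography}

\end{document}
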